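# The Exact Cost of Collinearity in Time-Dependent Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** One path of a uniformly elliptic diffusion with bounded drift is observed at $n$ equally spaced times in a fixed interval. Its log-variance is Hölder of known order $s\ge 1/2$ in time and smooth, with bounded derivatives, in the state. We prove that the minimax mean squared error for a state derivative of order $k$, at the current point of the path, has the exact order
$$n^{-\theta^{k+1}},\qquad \theta=\frac{2s}{2s+1},$$
for every $k$ and in every dimension. In dimension one, $p$ time-dependent coefficients multiplying known smooth functions with nonvanishing Wronskian have minimax risk of order $n^{-\theta^p}$. The same rates hold for regression on a diffusion with independent errors of finite variance and finite Fisher information. They are attained by a cascade of local fits with $k+1$ bandwidths. In polynomial regression on Brownian motion, local polynomial least squares is slower by a power of $n$ when $k\ge1$, and is not uniformly consistent when $k\ge2s$.

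**Keywords:** Diffusion models, time-dependent coefficients, local volatility, collinearity, minimax rate.

## 1. Introduction

Li Wei (n.d.) applies the local composite quantile regression of Kai, Li and Zou (2010) to the model $dX_t=\beta(t)b(X_t)dt+\sigma(X_t)dW_t$, with the aim of estimating time-dependent term structure models. On a bounded interval, with nondegenerate $\sigma$, different bounded drifts give equivalent laws, so the drift cannot be estimated consistently. The mean squared error $n^{-4/5}$ obtained there belongs to the associated regression with errors of fixed variance. What one path does reveal is the volatility in

$$dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad 0\le t\le1,\quad X_0=x_0\in\mathbb R^d. \tag{1.1}$$

Term structure models usually have several time-dependent coefficients. For example, Fan, Jiang, Zhang and Zhou (2003) take

$$\sigma(t,x)=\beta_0(t)\,x^{\beta_1(t)}. \tag{1.2}$$

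The path is almost constant in a short window, so a local fit of such a model is nearly collinear. Fan (2005, Section 2.1) reports that the coefficients cannot be estimated reliably for this reason, and that this led to taking the elasticity $\beta_1$ constant. He also notes that one trajectory does not determine a general surface $\sigma(t,x)$.

We determine what this collinearity costs. For time smoothness $s\ge1/2$ and smooth dependence on the state, each state derivative needed to separate the coefficients multiplies the minimax exponent by $\theta=2s/(2s+1)$. For $s=2$ the successive risks are $n^{-4/5},n^{-16/25},n^{-64/125},\dots$, with no logarithmic factors. The second of these is the rate for the elasticity in (1.2), localized to a compact range of positive states.

The case $k=0$ is the familiar rate for a time-dependent diffusion coefficient (Hoffmann, 1997). The closest work on collinearity concerns one order of separation. Phillips, Li and Gao (2017) discovered the degeneracy of kernel-weighted designs for integrated regressors and derived limit theory for kernel estimators. Datta and Stein (2025) characterize when the roughness of a covariate allows a constant slope to be estimated consistently under confounding. Wang and Mykland (2014) estimate leverage by correlating increments with changes in estimated volatility, which resembles the first step of our cascade. Repeated separation by roughness underlies the lemma of Norris (1986) and the Wiener polynomial estimates of Hairer and Mattingly (2011). To our knowledge, neither the iterated exponent nor matching bounds for the volatility problem at all orders have been obtained before.

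Section 2 constructs the estimator and states the theorems. Section 3 compares it with local polynomial least squares. Section 4 contains the proofs.

## 2. Local estimation of the time-dependent coefficients

Let $\sigma$ be symmetric and positive definite. Put $t_i=i/n$ and $\Delta_iX=X_{t_{i+1}}-X_{t_i}$. We treat two observation schemes.

**(V)** We observe $X_{t_0},\dots,X_{t_n}$. The unknown function is the matrix logarithm $f=\log\sigma^2$.

**(R)** We observe $X_{t_i}$ and $Y_i=f(t_i,X_{t_i})+\varepsilon_i$, where $f$ is real valued.

Write $\|\cdot\|_{C^s}$ for the Hölder norm on $[0,1]$. For integer $s$, it requires a Lipschitz derivative of order $s-1$. The symbols $\partial^\alpha$ and $\nabla$ denote state derivatives. Given positive constants $L_0,L_1,\dots$, let $\mathcal H^s$ be the class of deterministic functions $g(t,x)$, smooth in $x$, such that
$$\sup_x\|\partial^\alpha g(\cdot,x)\|_{C^s}\le L_{|\alpha|}\quad\text{for all }\alpha .$$
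Our assumptions are the following.

**(A1)** $s\ge1/2$ and $f\in\mathcal H^s$. The numbers $s$ and $L_0$ are known.

**(A2)** $\mu$ is measurable and $|\mu|\le L_0$.

**(A3)** In scheme (R), $\log\sigma^2\in\mathcal H^{1/2}$. The errors are i.i.d. and independent of $X$. Their law is fixed, with mean zero, finite variance and finite Fisher information for location.

Set $h_j=\lceil n^{1-\theta^j/(2s+1)}\rceil/n$. These bandwidths satisfy

$$h_0\ge n^{-1/2},\qquad h_0^{2s+1}\asymp n^{-1},\qquad h_{j+1}^{2s+1}\asymp h_j^{2s}\asymp n^{-\theta^{j+1}}. \tag{2.1}$$

Let $A=\lceil2s\rceil$, and let $\mathbf m(u,z)$ be the vector of monomials $u^iz^\gamma$ with $i<s$ and $|\gamma|\le A$. Suppose responses $S_1,\dots,S_M$ are attached to points $(r_l',X_{r_l})$. Their *local fit* on $[t,t+h]$ is defined by

$$Z_l=\mathbf m\Big(\frac{r'_l-t}h,\frac{X_{r_l}-X_t}{\sqrt h}\Big),\qquad G=\frac1M\sum_lZ_lZ_l^\top,$$

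$$\hat c=(G+n^{-1}I)^{-1}\frac1M\sum_lZ_lS_l,\qquad \hat g_t(r,y)=\hat c^\top\mathbf m\Big(\frac{r-t}h,\frac{y-X_t}{\sqrt h}\Big). \tag{2.2}$$

Vector and matrix responses are fitted entry by entry. Let $\operatorname{Log}$ be a smooth, compactly supported map of the symmetric matrices into themselves that equals the logarithm near all possible values of $\sigma^2$.

**Stage 0.** Take $h=h_0$, and let $r_l=r_l'$ run over the sampling times in $[t,t+h_0)$. In (R), fit the $Y_i$. In (V), fit the matrices $n\Delta_iX\Delta_iX^\top$, compose the fit with $\operatorname{Log}$, and take the Taylor polynomial at $(t,X_t)$ in the monomials $\mathbf m$. In both schemes we obtain a fit of $f$.

**Stage $j+1$.** Let $g$ be an entry of $\partial^\alpha f$, where $|\alpha|=j$. Let $\hat g_t$ denote its fit on $[t,t+h]$, where $h=h_j$. By Riesz representation there is a vector polynomial $\kappa$ such that, for $\zeta\sim N(0,I)$,

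$$E[\kappa(\zeta)P(\zeta)]=\nabla P(0)\quad\text{for all polynomials $P$ of degree at most }A. \tag{2.3}$$

This is a Gaussian version of the gradient kernels of Polyak and Tsybakov (1990). For a sampling time $r$, put
$$\Gamma_r=\exp\Big\{-\tfrac12\operatorname{Log}\Big(h^{-1}\!\!\sum_{r-h\le t_i<r}\!\!\Delta_iX\Delta_iX^\top\Big)\Big\},\qquad w_r=\frac{\Gamma_r}{\sqrt h}\,\kappa\Big(\Gamma_r\frac{X_{r+h}-X_r}{\sqrt h}\Big),$$

$$S(r)=\nabla\hat g_{r-h}(r+h,X_r)+w_r\big\{\hat g_{r+h}(r+h,X_{r+h})-\hat g_{r-h}(r+h,X_{r+h})\big\}. \tag{2.4}$$

Thus we compare two fits separated by a gap, and use the increment of $X$ across the gap as an instrument.

To fit $\nabla g$ on $[t,t+h_{j+1}]$, apply (2.2) with bandwidth $h_{j+1}$ and
$$r_l=t+(2l-1)h_j,\qquad r_l'=r_l+h_j,\qquad S_l=S(r_l).$$
Here $M$ is the largest integer with $(2M+1)h_j\le h_{j+1}$.

Let $t_*\in[1/4,3/4]$ be a sampling time, which may depend on $n$. After $|\alpha|$ stages, with the derivatives taken in any fixed order, we have a fit of $\partial^\alpha f$ on $[t_*,t_*+h_{|\alpha|}]$. Our estimator $\hat T_\alpha$ is its value at $(t_*,X_{t_*})$.

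Fix a closed ball $K\subset\mathbb R^d$ of positive radius. For a target $T$ define
$$\mathcal R_n(T)=\inf_{\hat T}\sup E\big[|\hat T-T|^2\,1\{X_{t_*}\in K\}\big].$$
The supremum is over $f$ and $\mu$, and in (R) also over $\sigma$. All bounds below hold for large $n$, with constants independent of $n$ and $t_*$.

**Theorem 2.1.** *Assume (A1)–(A3). In either scheme, for every multi-index $\alpha$,*
$$\mathcal R_n\big(\partial^\alpha f(t_*,X_{t_*})\big)\asymp n^{-\theta^{|\alpha|+1}},$$
*and $\hat T_\alpha$ attains this order.*

Next consider the model

$$f(t,x)=\sum_{j=1}^p\beta_j(t)b_j(x),\qquad\|\beta\|_{C^s}\le L, \tag{2.5}$$

where $L>0$ and the $b_j$ are known, smooth, and bounded together with all their derivatives. In (V) they take values in the symmetric matrices. Define linear maps on $\mathbb R^p$ by
$$J_m(x)v=\Big(\sum_jv_j\partial^\alpha b_j(x)\Big)_{|\alpha|\le m},\qquad J_{-1}=0 .$$
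We say that $b$ has *depth* $k$ on $K$ if, for every $x\in K$, the map $J_k(x)$ is injective and $J_{k-1}(x)$ is not.

**Theorem 2.2.** *Assume (A1)–(A3), with the class of $f$ replaced by (2.5), and let $b$ have depth $k$ on $K$. In either scheme,*
$$\mathcal R_n\big(\beta(t_*)\big)\asymp n^{-\theta^{k+1}}.$$
*The same holds for $\Lambda(X_{t_*})\beta(t_*)$, where $\Lambda$ is any known continuous matrix function such that $\Lambda(x)$ is injective on $\ker J_{k-1}(x)$ for all $x\in K$.*

If $d=1$ and the Wronskian of $b_1,\dots,b_p$ does not vanish on $K$, the depth is $p-1$ and the rate is $n^{-\theta^p}$.

Model (1.2) has $b=(1,\log x)$ and coefficients $(2\log\beta_0,2\beta_1)$. Take $K\subset(0,\infty)$, and replace $\log x$ outside a neighbourhood of $K$ by a bounded function with bounded derivatives. The elasticity then has minimax risk of order $n^{-\theta^2}$.

The theorems also show what can be learned away from the path.

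**Corollary 2.3.** *Assume (A1)–(A3) with $d=1$ and $L_j=L\,j!\,\rho^{-j}$, so that $f$ is analytic in the state. Let $0<|z|<\rho$. Then $\mathcal R_n\big(f(t_*,X_{t_*}+z)\big)$ tends to zero, but more slowly than every negative power of $n$.*

## 3. Asymptotic relative efficiency

The lower bounds in (R) hold for each error law allowed by (A3). These include the normal, Laplace and contaminated normal laws compared by Li Wei. Hence no choice of loss, composite quantile or otherwise, improves the exponent $\theta^{k+1}$. We now show that the usual least squares benchmark does not reach it.

Consider (R) with $d=1$ and $X$ a Brownian motion. In (2.5), let $b_j(x)=x^j$ near $K$, indexed by $j=0,\dots,k$. Local polynomial least squares of degree $\nu$ minimizes
$$\sum_i\Big\{Y_i-\sum_{j=0}^k\sum_{a=0}^\nu c_{aj}(t_i-t_*)^ab_j(X_{t_i})\Big\}^2\omega\Big(\frac{t_i-t_*}h\Big)$$
and estimates $\beta_k(t_*)$ by $\tilde\beta_k=c_{0k}$. The kernel $\omega\ge0$ is continuous, supported in $[-1,1]$, and not identically zero.

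**Proposition 3.1.** *For every fixed $\nu$ and $\omega$, and every deterministic bandwidth sequence with $h\to0$ and $nh\to\infty$,*
$$\sup_{\|\beta\|_{C^s}\le L}E\big[|\tilde\beta_k-\beta_k(t_*)|^2\,1\{X_{t_*}\in K\}\big]\ge c\,n^{-(2s-k)_+/(2s+1)} .$$

For $k\ge1$, Bernoulli's inequality gives
$$\theta^{k+1}>1-(k+1)(1-\theta)=\frac{2s-k}{2s+1}.$$
The efficiency of local least squares relative to the cascade, measured by the ratio of maximal risks, therefore tends to zero at a polynomial rate.

**Table 3.1: Exponents $e$ in the risk $n^{-e}$ when $s=2$**

| Depth $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Minimax | 0.8 | 0.64 | 0.512 | 0.4096 | 0.32768 |
| Local least squares, at most | 0.8 | 0.6 | 0.4 | 0.2 | 0 |

A single fit passes its approximation error $h^s$ to the slope as an error $h^{s-1/2}$. The statistic (2.4) has an error of the same size, but its conditional bias is only $h^s$, so the rest can be averaged out over a longer window. This uses the fact that $f$ does not depend on the realized path. The step can be repeated because the bias is itself a smooth function of the state.

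## 4. Proof of results

### 4.1 Upper bounds

In (R) the estimator is linear in $Y$, with weights depending only on $X$. Its risk depends on the error law only through the variance, so we may take Gaussian errors. In both schemes the Girsanov density with respect to the driftless law has bounded second moment. By Cauchy–Schwarz, it suffices to bound the fourth moment of the estimation error when $\mu=0$.

Let $\mathcal F_r$ be generated by $W$ up to time $r$ and by the $\varepsilon_i$ with $t_i<r$. Start the diffusion at $(t,x)$. It has a version that is smooth in $x$, and its derivatives of positive order are uniformly bounded in every $L^q$ (Kunita, 1990, Chapter 4).

For a random variable $U$ depending smoothly on the starting point, write $U=\mathcal O(a)$ if
$$\sup_x\|\partial_x^\gamma U\|_q\le C_{\gamma,q}\,a\quad\text{for all }\gamma\text{ and all }q<\infty,$$
uniformly in $n$, in the times involved, and over the model. We use four rules.

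**(i)** $\mathcal O(a)\mathcal O(a')=\mathcal O(aa')$. Suppose $F(x,u)$ and each of its derivatives grow at most polynomially in $u$, uniformly in $x$. If $U,U'=\mathcal O(1)$ and $U-U'=\mathcal O(a)$, then $F(x,U)=\mathcal O(1)$ and $F(x,U)-F(x,U')=\mathcal O(a)$. This follows from the chain rule and Hölder's inequality.

**(ii)** Suppose $U(y)=\mathcal O(a)$ is computed from the process started at $(r,y)$ and the errors from time $r$ on. For any earlier start, $U(X_r)=\mathcal O(a)$ and $E[U(X_r)\mid\mathcal F_r]=\bar U(X_r)$. Here $\bar U(y)=EU(y)$ satisfies $\sup|\partial^\gamma\bar U|\le C_\gamma a$ for all $\gamma$. This follows from the flow property, independence and the chain rule.

**(iii)** A sum of $M$ martingale differences, each $\mathcal O(a)$, is $\mathcal O(a\sqrt M)$. Their $x$-derivatives are again martingale differences, so Burkholder's inequality applies.

**(iv)** $X_{r+h}-X_r=\sigma(r,X_r)(W_{r+h}-W_r)+\mathcal O(h)$. To see this, differentiate under the stochastic integral to get $X_{r+h}-X_r=\mathcal O(\sqrt h)$. Then $\sigma(r',X_{r'})-\sigma(r,X_r)=\mathcal O(\sqrt h)$ for $r'\in[r,r+h]$, and we integrate once more.

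**Lemma 4.1.** *At each stage, $(G+n^{-1}I)^{-1}=\mathcal O(1)$.*

*Proof.* We have $G=\mathcal O(1)$. By the formula for the derivative of an inverse, it suffices to bound each moment of the inverse itself.

Fix a large integer $Q$. Since $M\to\infty$, only finitely many $n$ have $M<Q$, and for these the ridge gives the bound. Otherwise put $M'=\lfloor M/Q\rfloor$ and form the disjoint sets $\{a,a+M',\dots,a+(Q-1)M'\}$ for $1\le a\le M'$. Let $G_a$ be the sum of $Z_lZ_l^\top$ over the $a$th set. Then
$$\lambda_{\min}(G)\ge\frac1{2Q}\cdot\frac1{M'}\sum_a\lambda_{\min}(G_a).$$
By Jensen's inequality, it is enough to bound a given negative moment of $\lambda_{\min}(G_a)$ for some $Q$.

Within one set write $Z_l=\mathbf m(u_l,z_l)$. The points $u_l\in[0,1]$ are $c_Q$-separated. The transition density over time $\delta$ is at most $C\delta^{-d/2}$ (Friedman, 1975, Chapter 6). So each $z_l$ after the first has conditional density at most $C_Q$ given its predecessors.

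For a unit vector $e$, write $e^\top\mathbf m(u,z)=\sum_\gamma p_\gamma(u)z^\gamma$. Some $p_\gamma$ has a coefficient of size at least $c$, and its degree is below $A$. By Lagrange interpolation, $|p_\gamma(u_l)|\ge c_Q$ at all but $A-1$ points.

For a polynomial $P$ of degree at most $A$ and a ball $B$, the inequality of Brudnyi and Ganzburg (1973) states that
$$\operatorname{Leb}\{z\in B:|P(z)|\le\eta\}\le C\operatorname{Leb}(B)\,\big(\eta/\sup_B|P|\big)^{1/A}.$$
Take $\eta<1$, and let $B$ be centred at zero with radius $\eta^{-1/(2dA)}$. Successive conditioning gives
$$\Pr\big(z_l\in B\text{ and }|e^\top Z_l|\le C\eta\text{ for all $l$ in the set}\big)\le C_Q\,\eta^{(Q-A)/(2A)}.$$

If $z_l\in B$, then $|Z_l|\le C\eta^{-1/2}$. A union bound over an $\eta^2$-net of unit vectors therefore yields
$$\Pr\big(\lambda_{\min}(G_a)\le\eta^2\big)\le C_Q\,\eta^{(Q-A)/(2A)-2\dim\mathbf m}+\Pr(\text{some }z_l\notin B).$$
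The last term decays faster than every power of $\eta$, because the $z_l$ have bounded moments. Taking $Q$ large finishes the proof. ∎

Let $g$ belong to $\mathcal H^s$, possibly with other constants $L_j$. For a start at $(t,x)$, define its rescaled Taylor coefficients by
$$c_{i\gamma}=h^{i+|\gamma|/2}\,\partial_t^i\partial^\gamma g(t,x)/(i!\,\gamma!).$$
Call a fit *accurate* if $\hat c-c=\mathcal O(h^s)$.

For $t\le r\le t+2h$, expanding first in the state and then in time gives

$$g(r,y)-c^\top\mathbf m\Big(\frac{r-t}h,\frac{y-x}{\sqrt h}\Big)=\sum_{|\gamma|\le A}\rho_\gamma(x)(y-x)^\gamma+\sum_{|\gamma|=A+1}R_\gamma(x,y)(y-x)^\gamma . \tag{4.1}$$

Here $\rho_\gamma=\mathcal O(h^s)$, and the $R_\gamma$ are bounded together with all their derivatives.

**Lemma 4.2.** *Suppose $S_l=g(r_l',X_{r_l})+D_l+\mathcal O(h^s)$, where $D_l=\mathcal O(h^s\sqrt M)$ is $\mathcal F_{r_{l+1}}$-measurable and $E[D_l\mid\mathcal F_{r_l}]=0$. Then the fit (2.2) is accurate.*

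*Proof.* By (4.1), $S_l-Z_l^\top c=D_l+\mathcal O(h^s)$. Moreover,
$$\hat c-c=(G+n^{-1}I)^{-1}\Big\{\frac1M\sum_lZ_l(S_l-Z_l^\top c)-\frac cn\Big\}.$$
The $Z_lD_l$ are martingale differences, so their average is $\mathcal O(h^s)$ by (iii). Also $c/n=\mathcal O(h^s)$. Now apply Lemma 4.1. ∎

The next lemma is the step that can be iterated.

**Lemma 4.3.** *If the fits of $g$ with bandwidth $h=h_j$ are accurate, then*
$$S(r)=\nabla g(r+h,X_r)+D+\mathcal O(h^s),$$
*where $D=\mathcal O(h^{s-1/2})$ is $\mathcal F_{r+2h}$-measurable and $E[D\mid\mathcal F_r]=0$.*

*Proof.* By (ii) we may start the process at time $r-h$. Put $\sigma_r=\sigma(r,X_r)$ and $\zeta=(W_{r+h}-W_r)/\sqrt h$. By (iv),

$$n\Delta_iX\Delta_iX^\top=\sigma^2(t_i,X_{t_i})+D_i^0+\mathcal O(n^{-1/2}), \tag{4.2}$$

with martingale differences $D_i^0=\mathcal O(1)$. Since $(nh)^{-1/2}\le\sqrt h$, rules (iii) and (i) give $\Gamma_r=\sigma_r^{-1}+\mathcal O(\sqrt h)$. Hence

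$$\frac{X_{r+h}-X_r}{\sqrt h}=\sigma_r\zeta+\mathcal O(\sqrt h),\qquad w_r=h^{-1/2}\sigma_r^{-1}\kappa(\zeta)+\mathcal O(1). \tag{4.3}$$

Let $e(y)=g(r+h,y)-\hat g_{r-h}(r+h,y)$ be the error of the earlier fit. By accuracy and (4.1),
$$e(y)=P\big((y-X_r)/\sqrt h\big)+R(y).$$
Here $P$ has degree at most $A$, with $\mathcal F_r$-measurable coefficients that are $\mathcal O(h^s)$, and $R$ is the last sum in (4.1). As $A\ge2s$, we have $R(X_{r+h})=\mathcal O(h^{s+1/2})$ and $\nabla R(X_r)=\mathcal O(h^s)$.

Let $U=\hat g_{r+h}(r+h,X_{r+h})-g(r+h,X_{r+h})$ be the error of the later fit. By accuracy and (ii),
$$U=\bar U(X_{r+h})+U',\qquad U'=\mathcal O(h^s),\qquad E[U'\mid\mathcal F_{r+h}]=0.$$
The function $\bar U$ and each of its derivatives are of order $h^s$. Therefore
$$\bar U(X_{r+h})=\bar U(X_r)+\mathcal O(h^{s+1/2}).$$

Definition (2.4) says that
$$S(r)-\nabla g(r+h,X_r)=-\nabla e(X_r)+w_r\{e(X_{r+h})+U\}.$$
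By the preceding expansions, the right side equals $D+\mathcal O(h^s)$, where
$$D=h^{-1/2}\Big[\sigma_r^{-1}\kappa(\zeta)\{P(\sigma_r\zeta)+\bar U(X_r)\}-\nabla P(0)\Big]+w_rU'.$$
This is $\mathcal O(h^{s-1/2})$ and $\mathcal F_{r+2h}$-measurable. The bracket has conditional mean zero given $\mathcal F_r$ by (2.3). So does the last term, because $w_r$ is $\mathcal F_{r+h}$-measurable. ∎

**Proof of the upper bounds in Theorems 2.1 and 2.2.** At stage 0 we have $h_0^s\sqrt M\asymp1$ and $n^{-1/2}\le h_0^s$. Lemma 4.2 gives an accurate fit of $f$ in (R). By (4.2) it gives an accurate fit of $\sigma^2$ in (V).

By the chain rule, composition with $\operatorname{Log}$ acts on Taylor coefficients through a fixed smooth map whose derivatives grow polynomially. This map sends the coefficients of $\sigma^2$ to those of $f$. By (i), the fit of $f$ is accurate in (V) as well.

At stage $j+1$ we have $M\asymp h_{j+1}/h_j$, so $h_{j+1}^s\sqrt M\asymp h_j^{s-1/2}$ by (2.1). Also $r_{l+1}=r_l+2h_j$. Lemmas 4.3 and 4.2 therefore carry accuracy from stage $j$ to stage $j+1$. The constant coefficient of the last fit gives
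$$\hat T_\alpha-\partial^\alpha f(t_*,X_{t_*})=\mathcal O(h_{|\alpha|}^s).$$
By (2.1), this proves the upper bound in Theorem 2.1.

In Theorem 2.2 the pseudoinverse $J_k^+$ is bounded on $K$. Take $\hat\beta=J_k(X_{t_*})^+(\hat T_\alpha)_{|\alpha|\le k}$, and use $\Lambda(X_{t_*})\hat\beta$ for the second target. ∎

### 4.2 Lower bound for $\beta(t_*)$

We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995), in a direction that depends on the observed path. Take $\mu=0$, and take $\sigma=I$ in (R).

Round each $h_j$ to a power of two. Put
$$H=h_k,\qquad\mathcal I=[t_*-H,t_*+H],\qquad\delta_m=(h_m\cdots h_{k-1})^{1/2},\qquad\delta_k=1.$$
By (2.1), $h_m^{-2s}\asymp nh_0\cdots h_m$. Consequently

$$nH\delta_0^2\asymp H^{-2s},\qquad H\delta_{m+1}^2h_m^{-2s}\asymp H^{-2s}\quad(0\le m<k). \tag{4.4}$$

**The prior.** Fix an integer $N>2s+k+1$. Take compactly supported $C^N$ orthonormal scaling and wavelet functions $\varphi,\psi$, where $\psi$ has at least $N$ vanishing moments (Daubechies, 1992). Consider the functions $\varphi(t/H-i)$ and, for dyadic $\ell\in[1/n,H]$, the functions $\psi(t/\ell-i)$. Keep those whose support meets $\mathcal I$. Call them $\psi_\lambda$, with scales $\ell_\lambda$. Set
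$$\beta=\sum_\lambda\tau(\ell_\lambda)\vartheta_\lambda\psi_\lambda,\qquad \tau(\ell)=c_0\,\ell^s\max_{0\le m\le k}\min(\ell/h_m,\,h_m/\ell)^{s/2}.$$
The coordinates of the vectors $\vartheta_\lambda\in[-1,1]^p$ are independent, with density $\pi(z)\propto(1-z^2)^4$. Note that $(\log\pi)''\in L^2(\pi)$.

Scale $\ell$ contributes at most $C\tau(\ell)\ell^{-s}$ to $\|\beta\|_{C^s}$, and these terms sum to at most $Cc_0$. For small $c_0$ the prior is therefore supported in (2.5). Under it, $|\beta|\le CH^s$, and $\beta$ vanishes outside $[t_*-CH,t_*+CH]$. We also note that $\tau$ is increasing and $\tau(\ell)\ell^{-3s/2}$ is nonincreasing.

**Passage to the Euler chain in (V).** We use the following case of Theorem 1.1 of Bogachev, Röckner and Shaposhnikov (2016). Two driftless diffusions start from the same law. Their diffusion matrices $a,a_0$ are bounded, uniformly elliptic and Lipschitz in the state, and their marginal densities are $p_r,p_r^0$. Put
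$$\Phi=(a-a_0)\nabla\log p_r^0+\operatorname{div}(a-a_0).$$
If $\Phi$ is square integrable under both $p_r\,dy\,dr$ and $p_r^0\,dy\,dr$, then
$$\mathrm{KL}(p_\delta\,\|\,p_\delta^0)\le C\int_0^\delta\!\!\int|\Phi|^2p_r\,dy\,dr,$$
where $C$ depends only on the ellipticity constant.

Apply this from $(t_i,x)$, with $a=\sigma^2$ and the constant matrix $a_0=\sigma^2(t_i,x)$. At elapsed time $r$,
$$|\Phi|\le C\big\{1+(\sqrt r+|y-x|)\,|y-x|/r\big\}.$$
This has bounded second moment under both laws, so the divergence for one step is at most $C/n$. It is zero outside the $O(nH)$ steps that meet the support of $\beta$.

By the chain rule and Pinsker's inequality, the observations are within total variation $C\sqrt H$ of the Euler chain
$$X_{t_{i+1}}=X_{t_i}+n^{-1/2}e^{f(t_i,X_{t_i})/2}\zeta_i,\qquad\zeta_i\text{ i.i.d. }N(0,I).$$
Projecting an estimator onto the ball $|\beta|\le CH^s$ does not increase its loss, and makes the loss at most $C'H^{2s}$. The two Bayes risks thus differ by $o(H^{2s})$. From now on we use the Euler chain in (V), and expectations include the prior.

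**The direction.** Rank is lower semicontinuous, so there is a closed ball $K_0\subset K$ near which each of $J_0,\dots,J_k$ has constant rank. On $K_0$, the pseudoinverses $J_m^+$ and the orthogonal projections $\Pi_m=I-J_m^+J_m$ onto $\ker J_m$ are smooth. Put $\Pi_{-1}=I$. Since $\ker J_{k-1}\ne\{0\}$, we may shrink $K_0$ and choose a unit vector $u_0$ with $u_0^\top\Pi_{k-1}u_0\ge1/2$ on $K_0$.

Let $\tilde X(t)=X_{\lfloor nt\rfloor/n}$. Let $\mathcal E$ be the event that $\tilde X\in K_0$ throughout $[t_*-2H,t_*+2H]$. Before time $t_*-CH$ the observations are those of a Brownian motion, so they lie in the concentric ball of half the radius at that time with probability bounded below. During the following $O(H)$ time units they move by $O_P(\sqrt H)$. Hence $\Pr(\mathcal E)\ge c$.

Let $\bar X^\ell$ be the convolution of $\tilde X$ with a fixed smooth probability density on $[-1,1]$, rescaled to $[-\ell,\ell]$. On $\mathcal E$ we have $\bar X^\ell(t)\in K_0$ for $t\in\mathcal I$ and $\ell\le H$.

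For a smooth random function $U$ of time, write $U=O_\ell(a)$ if
$$\sup_{t\in\mathcal I}\|1_{\mathcal E}\,\partial_t^iU(t)\|_q\le C_{i,q}\,a\,\ell^{-i}\quad\text{for all }i\ge0\text{ and }q<\infty .$$
These bounds multiply, and they remain valid when $\ell$ is decreased. Burkholder's inequality gives $\|\tilde X(t)-\tilde X(t')\|_q\le C_q(|t-t'|+1/n)^{1/2}$. Thus
$$\bar X^\ell-\bar X^{\ell'}=O_\ell(\sqrt{\ell'})\qquad(1/n\le\ell\le\ell'\le H),$$
and smooth functions of $\bar X^\ell$ are $O_\ell(1)$.

Choose a smooth $\chi$, supported in $(-1,1)$, with $\chi(0)=1$. On $\mathcal E$ define
$$v_k(t)=\chi\Big(\frac{t-t_*}H\Big)u_0,\qquad v_m(t)=\Pi_m\big(\bar X^{h_m}(t)\big)v_{m+1}(t)\quad(0\le m<k).$$
Set these functions to zero outside $\mathcal I$ and off $\mathcal E$. For dyadic $\ell\in[h_m,h_{m+1})$, put
$$\xi_\ell=\big\{\Pi_m(\bar X^\ell)-\Pi_m(\bar X^{2\ell})\big\}v_{m+1}.$$
The kernels of the $J_m$ are nested, so $\Pi_m(\bar X^{h_{m+1}})v_{m+1}=v_{m+1}$ when $m<k-1$. Telescoping gives

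$$v_0=\Pi_{k-1}(\bar X^H)v_k+\sum_{h_0\le\ell<H}\xi_\ell . \tag{4.5}$$

**Lemma 4.4.** *For $h_m\le\ell<h_{m+1}$ we have $\xi_\ell=O_\ell(\delta_{m+1}\sqrt\ell)$. Moreover, $\|J_0(X_{t_i})v_0(t_i)\|_q\le C_q\delta_0$ for all $i$.*

*Proof.* We prove by downward induction on $m$ that

$$J_m(y)v_m=O_\ell(\delta_m) \tag{4.6}$$

whenever $\ell\le h_m$, the function $y$ is $K_0$-valued on $\mathcal E$, and $y-\bar X^{h_m}=O_\ell(\sqrt{h_m})$. For $m=k$ this is immediate, since $\delta_k=1$.

Assume (4.6) for $m+1$. Every first derivative of $J_m$, and hence of $\Pi_m=I-J_m^+J_m$, is a smooth matrix times $J_{m+1}$. Integrating the derivative of $\Pi_m$ along the segment from $\bar X^{2\ell}$ to $\bar X^\ell$ gives the stated bound on $\xi_\ell$.

Summing this geometric bound gives $v_m-v_{m+1}=O_{h_m}(\delta_{m+1})$ when $m<k-1$. The same estimate is trivial when $m=k-1$. Any $y$ allowed at level $m$ is also allowed at level $m+1$. For such $y$ it follows that
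$$J_{m+1}(y)v_m=O_\ell(\delta_{m+1}).$$
Now $J_m(\bar X^{h_m})v_m=0$. Integrating the derivative of $J_m$ along the segment from $\bar X^{h_m}$ to $y$ gives
$$J_m(y)v_m=O_\ell(\delta_{m+1}\sqrt{h_m})=O_\ell(\delta_m),$$
which is (4.6).

The same argument without time derivatives applies to $y=\tilde X$. At $m=0$ it gives the last assertion. ∎

**The cost of the direction.** For a random function $U$ supported in $\mathcal I$ and vanishing off $\mathcal E$, define
$$U_\lambda=\ell_\lambda^{-1}\int U\psi_\lambda\,dt,\qquad \mathcal N(U)^2=\sum_\lambda\frac{\|U_\lambda\|_4^2}{\tau(\ell_\lambda)^2}.$$
Then $\mathcal N$ is a seminorm. If $U=O_\ell(a)$, the vanishing moments give
$$\|U_\lambda\|_4\le Ca\min\{1,(\ell_\lambda/\ell)^N\}.$$
There are $O(H/\ell')$ indices at scale $\ell'$. The two monotonicity properties of $\tau$, together with $2N>3s+1$, imply
$$\mathcal N(U)^2\le\frac{CHa^2}{\ell\,\tau(\ell)^2}.$$

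For $h_m\le\ell<h_{m+1}$ we have $\tau(\ell)^2\ge c_0^2\ell^sh_m^s$. Lemma 4.4 and (4.4) therefore give
$$\mathcal N(\xi_\ell)\le CH^{-s}(h_m/\ell)^{s/2}.$$
The first term of (4.5) is $O_H(1)$, so its seminorm is at most $CH^{-s}$. Summing,

$$\mathcal N(v_0)\le CH^{-s}. \tag{4.7}$$

Put $\dot\vartheta_\lambda=(v_0)_\lambda/\tau(\ell_\lambda)$. This vector is a function of the observed path alone. Moving $\vartheta$ in the direction $\dot\vartheta$ moves $\beta$ in the direction $v=\sum_\lambda(v_0)_\lambda\psi_\lambda$, which is the wavelet expansion of $v_0$ truncated at scale $1/n$. Since $v_0=O_{h_0}(1)$,
$$\sup_t\|v(t)-v_0(t)\|_4\le C(nh_0)^{-N}\le Ch_0^N=o(\delta_0).$$
Combining this with Lemma 4.4, (4.4) and (4.5) gives

$$\sum_i\|J_0(X_{t_i})v(t_i)\|_4^2\le CH^{-2s},\qquad E[u_0^\top v(t_*)]\ge\tfrac12\Pr(\mathcal E)-o(1)\ge c. \tag{4.8}$$

**The information inequality.** Let $\mathsf p$ be the joint density of $\vartheta$ and the data. A prime denotes differentiation in $\vartheta$ along $\dot\vartheta$, with the data held fixed. For fixed data the direction is constant, and $\mathsf p$ vanishes at the boundary of the parameter cube. Integration by parts gives, for any bounded estimator,

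$$E\big[u_0^\top(\hat\beta-\beta(t_*))\,(\log\mathsf p)'\big]=E[u_0^\top v(t_*)]. \tag{4.9}$$

We claim that

$$E\big[\{(\log\mathsf p)'\}^2\big]\le C\mathcal N(v_0)^2+C\sum_i\|J_0(X_{t_i})v(t_i)\|_4^2 . \tag{4.10}$$

In (R), condition on $X$. The direction is then fixed, and the prior scores and error scores are independent and centred, with finite variances. This proves (4.10).

In (V), $\mathsf p$ is $C^2$ with compact support in $\vartheta$, so $\int\mathsf p''d\vartheta=0$ for fixed data. The left side of (4.10) therefore equals $-E(\log\mathsf p)''$. By Cauchy–Schwarz and $(\log\pi)''\in L^2(\pi)$, the prior contributes at most $C\mathcal N(v_0)^2$. Up to a constant, the $i$th log-likelihood term is
$$-\tfrac12\operatorname{tr}f(t_i,X_{t_i})-\tfrac n2\,\Delta_iX^\top e^{-f(t_i,X_{t_i})}\Delta_iX .$$
As $f$ is bounded and linear in $\vartheta$, its second derivative is at most $C|J_0(X_{t_i})v(t_i)|^2\,n|\Delta_iX|^2$ in absolute value. Another application of Cauchy–Schwarz proves (4.10).

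The score $(\log\mathsf p)'$ vanishes off $\mathcal E$, and $\mathcal E\subset\{X_{t_*}\in K\}$. From (4.7)–(4.10) and Cauchy–Schwarz,
$$E\big[|\hat\beta-\beta(t_*)|^2\,1\{X_{t_*}\in K\}\big]\ge cH^{2s}\asymp n^{-\theta^{k+1}}.$$
This proves the lower bound for $\beta(t_*)$. ∎

### 4.3 The remaining assertions

**Completion of Theorem 2.2.** The pair $(J_{k-1},\Lambda)$ has a bounded left inverse on $K$. Combine an estimator of $T=\Lambda(X_{t_*})\beta(t_*)$ with the estimators $\hat T_\alpha$, $|\alpha|<k$. This gives
$$\mathcal R_n(\beta(t_*))\le C\mathcal R_n(T)+Cn^{-\theta^k}.$$
The last term is $o(n^{-\theta^{k+1}})$, so the lower bound passes to $T$. ∎

**Completion of Theorem 2.1.** Let $k=|\alpha|$. Take as basis functions the monomials $x^\gamma$ with $\gamma\le\alpha$ coordinatewise, cut off outside a neighbourhood of $K$. In (V), multiply them by the identity matrix.

At $x\in K$, the kernel of $J_{k-1}(x)$ is spanned by the polynomial $y\mapsto(y-x)^\alpha$, on which $\partial^\alpha$ does not vanish. So the depth is $k$. For small $L$, model (2.5) is contained in $\mathcal H^s$, and Theorem 2.2 gives the lower bound. ∎

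**Proof of Corollary 2.3.** For fixed $k$, the maximal risk of $\sum_{j\le k}\hat T_jz^j/j!$ has limit superior at most $C(|z|/\rho)^{2k}$, with $C$ independent of $k$. Hence the minimax risk tends to zero.

For the lower bound, let $\phi(x)=\tanh(x/(2\rho))$ and $b=(1,\phi,\dots,\phi^k)$. These functions are bounded and analytic on the strip $|\operatorname{Im}x|\le\rho$. By Cauchy's estimates, (2.5) with a small radius is contained in $\mathcal H^s$.

Since $\phi'>0$, the depth is $k$, and $\ker J_{k-1}(x)$ is spanned by $y\mapsto\{\phi(y)-\phi(x)\}^k$. This function is nonzero at $y=x+z$. Theorem 2.2 now gives a lower bound $c_kn^{-\theta^{k+1}}$ for every $k$. ∎

**Proof of Proposition 3.1.** Put $u_i=(t_i-t_*)/h$ and $\tilde W(u)=(X_{t_*+hu}-X_{t_*})/\sqrt h$ for $|u|\le1$. This is a two-sided Brownian motion, asymptotically independent of $X_{t_*}$.

On $\{X_{t_*}\in K\}$, apart from an event of vanishing probability, the path stays in the region where $b_j(x)=x^j$. Recentring a polynomial does not change its leading coefficient. Hence
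$$\tilde\beta_k=\frac{h^{-k/2}}{nh}\sum_i\Omega_n(u_i)Y_i,$$
where $\Omega_n$ is the weight function of the coefficient of $\tilde W^k$ in the weighted regression on the functions $u^a\tilde W(u)^j$.

The Gram matrices are Riemann sums. Their integral counterpart is almost surely invertible, by the argument of Lemma 4.1 applied on an interval where $\omega>0$. So $\sup|\Omega_n-\Omega|\to0$ in probability, where $\Omega$ is the weight function defined with integrals.

We have $\int\Omega\tilde W^k=1$, so $\Omega\ne0$ almost surely. By separability there is a fixed smooth, compactly supported $\chi_1$ with $\Pr(\int\Omega\chi_1\ne0)>0$. Take $\beta_0(t)=c_1h^s\chi_1((t-t_*)/h)$ with $c_1$ small, and let the other coefficients vanish. Given $X$, the mean squared error is
$$c_1^2h^{2s-k}\Big(\int\Omega\chi_1+o_P(1)\Big)^2+\frac{\operatorname{Var}\varepsilon_1}{nh^{k+1}}\Big(\int\Omega^2+o_P(1)\Big).$$
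The risk is therefore at least $c(h^{2s-k}+n^{-1}h^{-k-1})$. Minimizing over $h\le1$ gives the result. ∎

## References

Bogachev, V. I., Röckner, M. and Shaposhnikov, S. V. (2016). *Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations.* J. Funct. Anal., **271:** 1262–1300.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). *On an extremal problem for polynomials in n variables.* Math. USSR Izv., **7:** 345–356.

Datta, A. and Stein, M. L. (2025). *Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding.* arXiv:2506.09267.

Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

Fan, J. (2005). *A selective overview of nonparametric methods in financial econometrics.* Statist. Sci., **20:** 317–337.

Fan, J., Jiang, J., Zhang, C. and Zhou, Z. (2003). *Time-dependent diffusion models for term structure dynamics.* Statistica Sinica, **13:** 965–992.

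Friedman, A. (1975). *Stochastic Differential Equations and Applications, Vol. 1.* Academic Press, New York.

Gill, R. D. and Levit, B. Y. (1995). *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound.* Bernoulli, **1:** 59–79.

Hairer, M. and Mattingly, J. C. (2011). *A theory of hypoellipticity and unique ergodicity for semilinear stochastic PDEs.* Electron. J. Probab., **16:** 658–738.

Hoffmann, M. (1997). *Minimax estimation of the diffusion coefficient through irregular samplings.* Statist. Probab. Lett., **32:** 11–24.

Kai, B., Li, R. and Zou, H. (2010). *Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression.* J. R. Statist. Soc. B, **72:** 49–69.

Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations.* Cambridge University Press.

Li Wei (n.d.). *Revealing the limiting characteristics of regional composite quantile regression within diffusion models.*

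Norris, J. (1986). *Simplified Malliavin calculus.* Séminaire de Probabilités XX, Lecture Notes in Math., **1204:** 101–130.

Phillips, P. C. B., Li, D. and Gao, J. (2017). *Estimating smooth structural change in cointegration models.* J. Econometrics, **196:** 180–195.

Polyak, B. T. and Tsybakov, A. B. (1990). *Optimal order of accuracy of search algorithms in stochastic optimization.* Problems Inform. Transmission, **26:** 126–133.

Wang, C. D. and Mykland, P. A. (2014). *The estimation of leverage effect with high-frequency data.* J. Amer. Statist. Assoc., **109:** 197–215.
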